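# List Estimation with Arbitrary Priors in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A list estimator turns one observation into several candidates and is charged the squared distance from the target to the nearest one. Zlatanov, Gohari, Shahrivari, and Rudakov compared it with $k$ separately observing agents, for smooth models and at the level of decay exponents. We make the comparison for every prior on $\mathbb R^d$ under additive $\mathcal N(0,\sigma^2I)$ noise, with constants that depend only on $d$. First, for $k\ge k_0(d)$, the optimal $k$-list has at most a constant times the distortion of $k$ agents that report their posterior means. Second, we determine the list size needed to come within $\sigma^2k^{-2/d}e^{-T}$ of $k$ optimally designed agents for all priors. For all $k\ge2$ and $T\ge2$, it has exact order $k\ln T$ when $d\le2$, and $k\min\{k,T\}^{d/2-1}(1+\ln^+(T/k))$ when $d\ge3$. No fixed list size stays within a constant factor of even two optimal agents for all priors. Third, $O(k)$ agents can match any $k$-list estimator at every value of the target. It follows that optimal lists and optimal agents have the same polynomial decay exponents for every prior in Gaussian noise.

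## I. Introduction

When a later stage can test several candidates, a system may either compute many candidates from one measurement or let many agents each measure and propose one. The authors of [1] asked how these options compare. Under smoothness and moment conditions on the posterior density, they showed that the distortion of a $k$-list has order $k^{-2/d}$. Under a boundedness condition, they showed that no decentralized design decays faster.

That comparison concerns a fixed smooth model as $k\to\infty$, and its constants depend on the model. It does not cover targets in a constellation, on a surface, or on a fractal, and [1] lists discrete–continuous and singular laws among the open directions. For general priors there is no common rate against which to measure the two architectures, so they have to be compared directly.

We give such a comparison for additive Gaussian noise. The answer depends on the agents. Against the minimum mean-squared error (MMSE) benchmark of [1], one observation is enough, up to a constant factor, for every prior once $k\ge k_0(d)$. Against optimally designed agents, the list must be longer. We find the required length up to constants, and its form changes between dimensions two and three.

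### A. Choice of comparison criterion

We use the best-candidate squared error of [1] and require every comparison to be uniform over priors and noise levels. For optimal agents a uniform multiplicative comparison turns out to be impossible. We therefore ask for the smallest list size that guarantees a given additive excess distortion, in the spirit of Le Cam's comparison of experiments [7].

### B. Contributions

All results assume additive isotropic Gaussian noise. Constants depend only on $d$.

**(1) The MMSE benchmark:** For every prior and every $k\ge k_0(d)$, the optimal $k$-list distortion is at most a constant times that of the benchmark (Theorem 1).

**(2) Optimal agents:** We determine the order of the list size that replaces $k\ge2$ optimal agents for all priors, jointly in $k$ and in any tolerance up to $e^{-2}\sigma^2k^{-2/d}$ (Theorem 2). For the tolerance $\sigma^2k^{-A}$ with fixed $A>2/d$, the order is $k\ln\ln k$ if $d\le2$ and $k(\ln k)^{d/2-1}$ if $d\ge3$.

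**(3) The reverse comparison:** Any $k$-list estimator can be replaced by $O(k)$ agents with no loss in distortion (Theorem 3).

**(4) Exponents without regularity:** The two optimal architectures have the same polynomial decay exponents for every prior (Corollary 2).

### C. Related works

The closest work is [1], which relies on high-rate quantization theory [3]. Merhav [2] derives Bayesian and minimax lower bounds for centralized list estimation. Our Lemma 1 is a test-point argument of the kind used there, with the prior weights chosen to favor the agents. Centralized and decentralized agents have also been compared through guesswork exponents [4]. List-decoding error exponents are studied in [5], and their connection with multiple packings in [6]. The works [4]–[6] concern growing block length, whereas we fix the dimension and let the prior vary.

We use several known tools. These are the smallest-ball arguments for piercing and coloring families of balls (see [8], [9]), a Vitali-type selection, and the Hatsell–Nolte identity for the Jacobian of the posterior mean [10].

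### D. Notation

The Euclidean norm is $\|\cdot\|$, and $B(x,r)$ is the closed ball with center $x$ and radius $r$. Lebesgue measure is $|\cdot|$, cardinality is $\#$, and $V_d=|B(0,1)|$. For $u\in\mathbb Z^d$ we put $U_u=u+[-\frac12,\frac12)^d$. We write $t_+=\max\{t,0\}$ and $\ln^+t=(\ln t)_+$. A set *pierces* a family of balls if it meets every member.

The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line. The relation $f\asymp h$ means $ch\le f\le Ch$.

### E. Paper structure

Section II defines the distortions, and Section III states the results. Section IV constructs the priors on which lists must be long. Section V concludes. The remaining proofs are in the appendices.

## II. Problem Formulation and Distortion Definitions

Let $X$ have an arbitrary Borel probability law $\pi$ on $\mathbb R^d$. The observations are
$$Y=X+\sigma N,\qquad Y_i=X+\sigma N_i,$$
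where $\sigma>0$ and $N,N_1,N_2,\dots$ are standard Gaussian vectors, independent of each other and of $X$. We write $\mathbb P_x$ and $\mathbb E_x$ when $X=x$.

### A. Centralized list estimation

The optimal $k$-list distortion is
$$D_1(k)=\inf_{g_1,\dots,g_k}\mathbb E\Big[\min_{i\le k}\|X-g_i(Y)\|^2\Big],\tag{1}$$
where the $g_i:\mathbb R^d\to\mathbb R^d$ are measurable.

### B. Decentralized estimation

For every prior and every $y$, the posterior $\pi_y$ has moments of all orders. Let $g(y)$ be its mean. The distortions of the MMSE benchmark and of the optimal decentralized design are
$$D_2(k)=\mathbb E\Big[\min_{i\le k}\|X-g(Y_i)\|^2\Big],\tag{2}$$
$$D_2^\star(k)=\inf_{g_1,\dots,g_k}\mathbb E\Big[\min_{i\le k}\|X-g_i(Y_i)\|^2\Big].\tag{3}$$
We call a collection of local rules a *team*. The *risk at $x$* of a list or team is its distortion under $\mathbb E_x$. All three distortions are nonincreasing in $k$ and at most $d\sigma^2$.

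The number of candidates needed to replace $k$ observations, with tolerance $\delta$, is
$$L^\star(k,\delta)=\min\{L\ge1:\ D_1(L)\le D_2^\star(k)+\delta\ \text{ for every prior }\pi\}.\tag{4}$$

### C. Modeling remarks and scope

*Remark 1 (Randomization).* Private or shared seeds, independent of the target and the noises, do not change (1) or (3). One can fix a seed value whose distortion is at most the average.

*Remark 2 (The channel must be restricted).* Suppose that $X$ is uniform on a cube and that each observation reveals $X$ with probability $1/2$ and is otherwise erased. Then $D_2(k)$ decays as $2^{-k}$, while $D_1(k)$ decays as $k^{-2/d}$.

By scaling, **we take $\sigma=1$ in all proofs.** Two Gaussian estimates will recur. There is $c_0=c_0(d)>0$ such that
$$\mathbb P[\|N\|\ge t]\le e^{-c_0t^2},\qquad t\ge1/2.\tag{5}$$
Also, the density of $Y$ under $\mathbb P_x$ is at least $(2\pi)^{-d/2}e^{-h/2}$ on $B(x,\sqrt h)$. Hence
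$$\mathbb P_x[Y\notin A]\le e^{-h}\quad\Longrightarrow\quad|B(x,\sqrt h)\setminus A|\le(2\pi)^{d/2}e^{-h/2}.\tag{6}$$

## III. Main Results in General Dimension

### A. Lists against the MMSE benchmark

**Theorem 1.** *For every $d$ there are constants $k_0(d)$ and $C_d$ such that, for every prior, every $\sigma>0$, and every $k\ge k_0(d)$,*
$$D_1(k)\le C_d\,D_2(k).$$

*Proof:* See Appendix A. ∎

The proof has two parts. The first shows that, inside a cube of side $\sigma$, using $n\le k$ candidates loses only a power of $k/n$ relative to the benchmark. The Gaussian tail absorbs this loss when distant cubes receive fewer candidates. The second shows that all but boundedly many distant cubes can be ignored.

### B. Lists against optimal agents

Define
$$\Phi_d(k,T)=\begin{cases}\ln T,&d\le2,\\[2pt] \min\{k,T\}^{d/2-1}\big(1+\ln^+(T/k)\big),&d\ge3.\end{cases}$$
With $\gamma=(d/2-1)_+$, summing a geometric series gives
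$$\Phi_d(k,T)\asymp\sum_{j\ge0:\ 2^j\le T}\min\{2^j,k\}^{\gamma},\qquad T\ge2.\tag{7}$$
In particular, increasing $T$ by a constant factor changes $\Phi_d$ by a bounded factor.

**Theorem 2.** *For every $d\ge1$, $\sigma>0$, $k\ge2$, and $T\ge2$,*
$$L^\star\big(k,\ \sigma^2k^{-2/d}e^{-T}\big)\asymp k\,\Phi_d(k,T).$$
*The lower bound holds already for finitely supported priors.*

*Proof:* The lower bound is proved in Section IV and the upper bound in Appendix C. ∎

*Remark 3 (Why dimension two is critical).* A decision region of radius $t$ has volume of order $t^d$ and gives a failure exponent of order $t^2$. Failure exponents add across agents. Sharing a prescribed exponent among $m$ agents therefore multiplies the total volume used by $m^{1-d/2}$, which is a saving exactly when $d>2$.

Substituting $T=(A-2/d)\ln k$ and $T=k$ gives the following.

**Corollary 1.** *Fix $A>2/d$. As $k\to\infty$, the list size $L^\star(k,\delta)$ has the following orders, with constants that may also depend on $A$.*

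| Tolerance $\delta/\sigma^2$ | $d\le2$ | $d\ge3$ |
|---|---|---|
| $k^{-A}$ | $k\ln\ln k$ | $k(\ln k)^{d/2-1}$ |
| $k^{-2/d}e^{-k}$ | $k\ln k$ | $k^{d/2}$ |

### C. Optimal agents against lists

**Theorem 3.** *For every $d$ there is an integer $K_d$ with the following property. For every $\sigma>0$, every $k\ge1$, and every deterministic $k$-list estimator, some deterministic team of $K_dk$ agents has no larger risk at any $x\in\mathbb R^d$. Consequently, for every prior,*
$$D_2^\star(K_dk)\le D_1(k).$$

*Proof:* See Appendix D. ∎

### D. Exponent-level comparison

**Corollary 2.** *For every prior and every $\sigma>0$, with the convention $-\ln0=\infty$,*
$$\liminf_{k\to\infty}\frac{-\ln D_1(k)}{\ln k}=\liminf_{k\to\infty}\frac{-\ln D_2^\star(k)}{\ln k}.$$
*The same identity holds for the upper limits.*

*Proof:* Fix $A>2/d$ and $\epsilon>0$. By Corollary 1,
$$D_1(\lceil k^{1+\epsilon}\rceil)\le2\max\{D_2^\star(k),k^{-A}\}$$
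for large $k$. Let $\alpha$ be the lower or upper limit for $D_2^\star$. Since $D_1$ is nonincreasing, the corresponding limit for $D_1$ is at least $\min\{\alpha,A\}/(1+\epsilon)$. Now let $A\to\infty$ and $\epsilon\to0$. The reverse inequalities follow from Theorem 3 and the monotonicity of $D_2^\star$. ∎

## IV. Specializations and Examples

The examples in this section prove the lower bound in Theorem 2. They place atoms at many distances from the origin, weighted so that a list must cover all of them when $Y$ is near the origin.

### A. From reliable teams to hard priors

Put $\kappa=V_d(2\pi)^{-d/2}/16$.

**Lemma 1.** *Let $\mathcal X\subset B(0,R)$ consist of $n$ points at mutual distances at least $s$, and let $0<\epsilon\le1$. Suppose that a team of $k$ agents has risk at most*
$$\epsilon\kappa s^2e^{-(\|x\|+1)^2/2}\tag{8}$$
*at each $x\in\mathcal X$. Then some prior on $\mathcal X$ satisfies, for every $L\le n/2$,*
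$$D_2^\star(k)\le\tfrac\epsilon2D_1(L),\qquad D_1(L)-D_2^\star(k)\ge\kappa s^2e^{-(R+1)^2/2}.$$

*Proof:* Give $x$ the mass $e^{(\|x\|+1)^2/2}/Z$, where $Z$ normalizes. Then $D_2^\star(k)\le\epsilon\kappa ns^2/Z$.

For $\|y\|\le1$, the product of the prior mass and the likelihood is at least $(2\pi)^{-d/2}/Z$ at every atom. Any $L\le n/2$ candidates leave at least $n/2$ atoms at distance at least $s/2$. Integrating over $\|y\|\le1$ gives $D_1(L)\ge2\kappa ns^2/Z$. Both claims follow, since $Z\le ne^{(R+1)^2/2}$. ∎

### B. Two agents and a geometric progression

Let $x_j=(10^j,0,\dots,0)$ for $j\ge1$. The balls $B(x_j,0.8\cdot10^j)$ are disjoint. Both agents output $x_j$ on the $j$th ball and $0$ outside all the balls. The output at $y$ then has norm at most $5\|y\|$.

Suppose that $X=x_j$, and put $t=10^j$. The error is zero unless both noise norms exceed $0.8t$. In that event it is at most $t+5(t+\|N_1\|)\le13\|N_1\|$. The risk at $x_j$ is therefore at most
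$$169\,\mathbb E\big[\|N\|^2\mathbf 1\{\|N\|>0.8t\}\big]\,\mathbb P[\|N\|>0.8t]=e^{-(0.64+o(1))t^2}.\tag{9}$$
Since $0.64>1/2$, condition (8) holds for any fixed $s,\epsilon\in(0,1]$ and all large $j$. Applying Lemma 1 to $2L$ of these points shows that Theorem 1 has no analogue for optimal agents.

**Corollary 3.** *For every $d$, $L$, and $\epsilon>0$, some finitely supported prior has $D_1(L)>0$ and $D_2^\star(2)\le\epsilon D_1(L)$.*

### C. Many agents at many scales

Let $k'=\lfloor k/2\rfloor$, and let $k'$ agents output their own observations. For $t\le1$ we have $\mathbb P[\|N\|>t]\le e^{-ct^d}$. Integrating this bound and (5) gives
$$\mathbb E\min_{i\le k'}\|N_i\|^2\le C_1k^{-2/d}.$$
Choose an integer $M_0=M_0(d)$ such that
$$C_1e^{-c_0M_0R^2/16}\le\kappa e^{-(2\sqrt dR+1)^2/2}\qquad\text{for all }R\ge2.\tag{10}$$
Assume that $k\ge2M_0$.

We define the rules of another $k'$ agents separately on each of the disjoint cubes $Q_R=[R,2R)^d$, where $R=2,4,8,\dots$. Put
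$$m=1\quad(d\le2),\qquad m=\Big\lfloor\min\big\{R/2,\sqrt{k'/M_0}\big\}\Big\rfloor\quad(d\ge3).$$
Divide $Q_R$ into $m^d$ subcubes of side $R/m\ge2$. Form $G=\lfloor k'/(M_0m^2)\rfloor$ disjoint groups of $M_0m^2$ agents each.

In the unit cube at the center of each subcube, place $G\le k$ atoms on a grid of spacing $s=k^{-1/d}$, one for each group. An agent whose observation falls in the subcube outputs its group's atom. All unspecified outputs are $0$.

Each atom is at distance at least $R/(4m)\ge1/2$ from the boundary of its subcube. Hence all atoms, over all $R$, are $s$-separated. By (5), when the target is an atom in $Q_R$, its whole group misses it with probability at most
$$\exp\big(-c_0(R/4m)^2M_0m^2\big)=e^{-c_0M_0R^2/16}.$$
This event is independent of the first $k'$ agents. The risk at the atom is thus at most $C_1s^2e^{-c_0M_0R^2/16}$, and (10) gives (8) with $\epsilon=1$. The number of atoms in $Q_R$ is
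$$m^dG\ge ckm^{d-2}\ge ck\min\{R^2,k\}^{\gamma}.\tag{11}$$

### D. Proof of the lower bound in Theorem 2

Let $\delta=k^{-2/d}e^{-T}$, and let $T_0=T_0(d)$ be sufficiently large.

Suppose first that $T\ge T_0$, so that $\kappa e^{-(\sqrt T+1)^2/2}>e^{-T}$. By Lemma 1, $L^\star(k,\delta)>n/2$ whenever $B(0,\sqrt T)$ contains $n$ atoms satisfying the hypotheses with $s=k^{-1/d}$ and $\epsilon=1$.

- If $k\ge2M_0$, use the cubes $Q_R$ with $4\le R^2\le T/(4d)$. By (7) and (11), they contain at least $ck\Phi_d(k,T)$ atoms.
- If $2\le k<2M_0$, use the points $x_j$ with $j\ge j_1(d)$ and $10^j\le\sqrt T$, where $j_1$ is supplied by (9). There are at least $c\ln T$ of them, and $k\Phi_d(k,T)\le C\ln T$ in this range.

Now suppose that $2\le T<T_0$. It suffices to show that $L^\star\ge ck$. Let $m=\lfloor k^{1/d}\rfloor$, and take the uniform prior on $\{0,1/m,\dots,(m-1)/m\}^d$. Constant rules give $D_2^\star(k)=0$.

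A ball of radius $\lambda/m$ contains at most $(2\lambda+1)^d$ atoms. If $L\le m^d/(2(2\lambda+1)^d)$, every list leaves at least half of the atoms at distance more than $\lambda k^{-1/d}$. Integrating over $\|y\|\le1$ gives $D_1(L)\ge c\lambda^2k^{-2/d}$, which exceeds $\delta$ when $\lambda$ is a large constant. Since $m^d\ge2^{-d}k$, the proof is complete. ∎

## V. Conclusion

In Gaussian noise, the comparison between one observation and $k$ separate observations can be made without assumptions on the prior. For $k\ge k_0(d)$, a $k$-list matches the MMSE benchmark up to a constant factor. Replacing optimal agents for all priors takes order $k\Phi_d(k,T)$ candidates, while replacing a $k$-list takes only $O(k)$ agents. We have not optimized the dependence of the constants on $d$, and we have not treated other noise laws.

## Appendix A: Proof of Theorem 1

Put $a=\sqrt d+2$, and let $v(y)$ be the trace of the covariance matrix of $\pi_y$. Define
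$$q(x,r)=\mathbb P_x[\|g(Y)-x\|\le r],\qquad\Delta(x)=\int_0^\infty2r\,(1-q(x,r))^k\,dr.$$
Thus $\Delta(x)$ is the risk of the benchmark at $x$. For $u\in\mathbb Z^d$, put
$$m_u=\pi(U_u),\qquad M_u=\pi(B(u,a)),\qquad\Delta_u=\int_{B(u,a)}\Delta\,d\pi .$$
These balls have bounded overlap, so $\sum_u\Delta_u\le CD_2(k)$.

### 1) A small-ball alternative for the posterior mean

**Lemma 2.** *There is $b=b(d)$ with $2^b\ge a$ for which the following holds. Let $u\in\mathbb R^d$, $0<w\le1/2$, and $\Gamma=w^{-b}$. There exist a probability measure $\nu$ and a point $y^*$, with $\|y^*-u\|\le C\sqrt{\ln(1/w)}$, such that every $x\in B(u,a)$ and $0<r\le1$ satisfy at least one of*

*(i) $v(y^*)\le\Gamma r$ and $\|g(y^*)-x\|\le\Gamma r$;*

*(ii) $\nu(B(x,\Gamma r))\ge q(x,r)/w$.*

*In particular, (i) holds whenever $q(x,r)>w$.*

*Proof:* Translate so that $u=0$. Let $\mu$ have density $(2\pi)^{-d/2}e^{-(\|y\|-a)_+^2/2}$. It is at most Lebesgue measure, and it is at least the law of $Y$ under $\mathbb P_x$ whenever $\|x\|\le a$. Choose $\rho$ with $\sqrt d\le\rho\le C\sqrt{\ln(1/w)}$ such that $\Omega=B(0,\rho)$ satisfies $\mu(\Omega^c)\le w/8$.

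*A convex majorant of the variance.* Let $Z(y)=\int e^{\langle y,\xi\rangle-\|\xi\|^2/2}\pi(d\xi)$. Differentiation shows that $g=\nabla\ln Z$ and that the Jacobian of $g$ is the posterior covariance [10]. Hence $\ln Z$ is convex, $\partial_ig^{(i)}\ge0$ for each coordinate $g^{(i)}$, and the Jacobian has operator norm at most $v=\sum_i\partial_ig^{(i)}$.

Put $Z_*=\min_\Omega Z$ and $\bar v=(Z/Z_*)^2v$. This function is convex, because
$$Z(y)^2v(y)=\frac12\iint\|\xi-\xi'\|^2e^{\langle y,\xi+\xi'\rangle-(\|\xi\|^2+\|\xi'\|^2)/2}\,\pi(d\xi)\,\pi(d\xi').$$
On $\Omega$ we have $v\le\bar v$. If $y\in\Omega$ and $\|g(y)\|\le a+1$, the tangent-plane inequality for $\ln Z$ gives $Z(y)\le Z_*e^{2\rho(a+1)}$. At such points,
$$\bar v(y)\le Jv(y),\qquad J=e^{4\rho(a+1)}.\tag{12}$$

*Choice of $y^*$ and $\nu$.* Let $t_0$ be the least $t$ with $|\Omega\cap\{\bar v\le t\}|\ge w/8$. The inradius of a convex body is at least its volume divided by its surface area, and surface area is monotone under inclusion of convex bodies. Therefore $\Omega\cap\{\bar v\le t_0\}$ contains a ball $B(y^*,\eta)$ with $\eta=cw\rho^{1-d}$.

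The open set $E=\Omega^c\cup\{\bar v<t_0\}$ satisfies $0<\mu(E)\le w/4$. Let $\nu$ be the image under $g$ of the equal mixture of $\mu|_E/\mu(E)$ and the uniform law on $\Omega$. Set
$$\lambda=\frac{8dJ(10\rho)^{d-1}|\Omega|}{wV_d\eta^d}.$$
Since $w\le1/2$, we can fix $b=b(d)$ with $2^b\ge a$ and $1+2\rho\lambda\le w^{-b}$.

Suppose that $y\notin E$ and $y'\in B(y^*,\eta)$. Then $\bar v(y')\le t_0\le\bar v(y)$, so convexity gives $v\le\bar v(y)$ on the segment from $y$ to $y'$. Consequently,
$$\|g((1-\tau)y+\tau y')-g(y)\|\le2\rho\tau\bar v(y),\qquad0\le\tau\le1.\tag{13}$$

*The alternative.* Fix $x$ and $r$, and write $q=q(x,r)$ and $A=g^{-1}(B(x,r))$. Then $\mu(A)\ge q$. If $\mu(A\cap E)\ge q/2$, the first component of $\nu$ gives (ii). We may therefore assume that the compact set $A_1=A\setminus E$ has $|A_1|>q/2$.

If some $y\in A_1$ has $\bar v(y)\le\lambda r$, then $v(y^*)\le t_0\le\lambda r$, and (13) with $\tau=1$ gives (i). Assume from now on that $\bar v>\lambda r$ on $A_1$.

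Partition $A_1$ greedily. At step $j$, let $y_j$ minimize $\bar v$ on the remaining set, and put $\tau_j=\lambda r/\bar v(y_j)<1$. Remove the set $P_j$ of remaining points at distance less than $5\rho\tau_j$ from $y_j$. The $\tau_j$ are nonincreasing and bounded away from zero, so the process terminates.

On a line parallel to the $i$th axis, $g^{(i)}$ is nondecreasing, and its values on $A$ lie in an interval of length $2r$. The integral of $\partial_ig^{(i)}$ over the part of the line in $A$ is thus at most $2r$. By Fubini's theorem and (12),
$$\frac{\lambda r}{\tau_j}|P_j|\le\int_{P_j}\bar v\le J\int_{P_j}v\le2dJr(10\rho\tau_j)^{d-1}.\tag{14}$$

Consider the balls $W_j=(1-\tau_j)y_j+\tau_jB(y^*,\eta)$, which lie in $\Omega\cap B(y_j,2\rho\tau_j)$. They are disjoint, because $\|y_j-y_i\|\ge5\rho\tau_i$ and $\tau_j\le\tau_i$ for $j>i$. By (13), $g(W_j)\subset B(x,\Gamma r)$. By (14) and the choice of $\lambda$, we have $|W_j|\ge4|\Omega||P_j|/w$. Hence
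$$\nu(B(x,\Gamma r))\ge\frac{\sum_j|W_j|}{2|\Omega|}\ge\frac{2|A_1|}{w}\ge\frac qw,$$
which is (ii). ∎

### 2) Two consequences

**Lemma 3.** *For every $u\in\mathbb Z^d$ and every integer $1\le n\le k$, some set $S_{u,n}$ of at most $n+2$ points satisfies*
$$\int_{U_u}\operatorname{dist}(x,S_{u,n})^2\,\pi(dx)\le(2k/n)^{2b}\Delta_u .$$

*Proof:* Apply Lemma 2 with $w=n/(2k)$. Let $S$ consist of $u$, $g(y^*)$, and $n$ independent samples from $\nu$. We claim that, for $x\in U_u$ and $r>0$,
$$\mathbb P[\operatorname{dist}(x,S)>\Gamma r]\le(1-q(x,r))^k.$$
The left side vanishes if $r>1$ or if (i) holds. Otherwise (ii) holds, so $q=q(x,r)\le w\le1/2$. The left side is then at most $e^{-nq/w}=e^{-2kq}\le(1-q)^k$.

Integration gives $\mathbb E\operatorname{dist}(x,S)^2\le\Gamma^2\Delta(x)$. Integrate over $U_u$ and choose a realization of $S$ that is no worse than the average. ∎

From now on let $k\ge2$ and $\ell=\sqrt{\ln(2k)}\ge1$.

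**Lemma 4.** *Put $\Gamma=(2k)^b$. Suppose that $m_u>0$ and $\Delta_u\le m_u/(64\Gamma^2)$. Then every $u'\in\mathbb Z^d$ with $\|u-u'\|\ge2a$ satisfies*
$$M_{u'}^2\le4\Gamma^2\Delta_uM_u\exp\big((\|u-u'\|+C\ell)^2\big).$$

*Proof:* Apply Lemma 2 with $w=1/(2k)$. If $r^2>2\Delta(x)$, Markov's inequality gives $(1-q(x,r))^k<1/2$, and hence $q(x,r)>w$. Thus (i) holds whenever $x\in B(u,a)$ and $\sqrt{2\Delta(x)}<r\le1$.

First choose $x\in U_u$ with $\Delta(x)\le\Delta_u/m_u$, and take $r=1/(4\Gamma)$. Then $v(y^*)\le1/4$ and $B(g(y^*),1)\subset B(u,a)$. Chebyshev's inequality gives
$$\pi_{y^*}(B(u,a))\ge3/4,\qquad\pi_{y^*}(B(u',a))\le v(y^*).$$
Next choose $x\in B(u,a)$ with $\Delta(x)\le\Delta_u/M_u$. Letting $r$ decrease to $\sqrt{2\Delta_u/M_u}<1$ gives $v(y^*)\le\Gamma\sqrt{2\Delta_u/M_u}$.

Every point of $B(u',a)$ is within $\|u-u'\|+C\ell$ of $y^*$. By Bayes' formula,
$$\frac{M_{u'}}{M_u}e^{-(\|u-u'\|+C\ell)^2/2}\le\frac{\pi_{y^*}(B(u',a))}{\pi_{y^*}(B(u,a))}\le\frac43\Gamma\sqrt{\frac{2\Delta_u}{M_u}}.$$
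Squaring proves the lemma. ∎

### 3) Only boundedly many distant cubes matter

If $\Delta(x)=0$, then $g$ is identically equal to $x$. Hence $D_2(k)=0$ forces $\pi$ to be a point mass, and the theorem is trivial. Assume that $D_2(k)>0$, and define
$$\Xi_z=\sum_u\Delta_ue^{-\|u-z\|}>0,\qquad z\in\mathbb Z^d.$$
Then $\sum_z\Xi_z\le CD_2(k)$. Given $z$, write $t_u=\|u-z\|$. Call $u$ *heavy for $z$* if
$$t_u>A_0\ell\qquad\text{and}\qquad m_u>\Xi_z\,e^{t_u^2/2-2at_u}.$$

**Lemma 5.** *If $A_0=A_0(d)$ is sufficiently large, at most $C$ points are heavy for any given $z$.*

*Proof:* The constants $C$ in this proof do not depend on $A_0\ge1$. Since $\Delta_u\le\Xi_ze^{t_u}$, a heavy point satisfies
$$\Delta_u/m_u\le e^{-t_u^2/2+(2a+1)t_u}.$$
As $\ln\Gamma=b\ell^2$, Lemma 4 applies to every heavy point once $A_0$ is large.

For heavy $u$, put $h_u=2\ln(M_u/\Xi_z)$. By definition,
$$h_u\ge t_u^2-4at_u.\tag{15}$$
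Let $u,u'$ be heavy with $\|u-u'\|\ge2a$, and put $t=\max\{t_u,t_{u'}\}$. Take logarithms in Lemma 4 and use $\|u-u'\|\le2t$ and $\ell\le t$. This gives
$$h_{u'}\le\tfrac12h_u+\|u-u'\|^2+C\ell t.\tag{16}$$
The same inequality holds with $u$ and $u'$ exchanged, so
$$\max\{h_u,h_{u'}\}\le2\|u-u'\|^2+C\ell t.\tag{17}$$

Cover $\mathbb R^d$ by $C$ cones with apex $z$, such that any two directions in one cone have cosine at least $0.95$. Suppose that one cone contains three heavy points $u_1,u_2,u_3$ at mutual distances at least $2a$. Write $t_i,h_i$ for their parameters, with $t_1\le t_2\le t_3$. Then
$$\|u_1-u_2\|^2\le t_2^2,\qquad\|u_2-u_3\|^2\le t_2^2+t_3^2-1.9\,t_2t_3.$$

If $t_2\ge t_3/2$, the last expression is at most $0.3t_3^2$. Then (15) and (17) give $t_3\le C\ell$.

If $t_2<t_3/2$, we use (17) to get $h_2\le2t_2^2+C\ell t_2$. Then (15) and (16) give
$$t_3^2-4at_3\le h_3\le t_3^2+2t_2^2-1.9\,t_2t_3+C\ell t_3\le t_3^2-0.9\,t_2t_3+C\ell t_3,$$
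so $t_2\le C\ell$.

Both conclusions contradict heaviness when $A_0$ is large. The heavy points in each cone therefore lie in two balls of radius $2a$, which contain at most $C$ lattice points. ∎

### 4) The list

Choose $\theta=\theta(d)>0$ with $\theta\sum_{u\in\mathbb Z^d}(1+\|u\|)^{-d-1}\le1/2$, and put $n(t)=\lceil\theta k(1+t)^{-d-1}\rceil$.

When $Y\in U_z$, call $u$ *served* if $t_u\le A_0\ell$ or if $u$ is heavy for $z$. Output $z$ together with the sets $S_{u,n(t_u)}$ for all served $u$. By Lemma 5, this list has at most $k/2+C\ell^d$ points. That is at most $k$ for $k\ge k_0(d)$.

For $x\in U_u$ we have $\mathbb P_x[Y\in U_z]\le e^{-t_u^2/2+\sqrt d\,t_u}$. By Lemma 3, a served pair $(z,u)$ contributes at most
$$Ce^{-t_u^2/2+\sqrt d\,t_u}(1+t_u)^{2b(d+1)}\Delta_u$$
to the distortion. Summing first over $z$ and then over $u$ gives at most $CD_2(k)$.

For an unserved pair, use the candidate $z$. Since $t_u>A_0\ell$ and $u$ is not heavy, the contribution is at most
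$$(t_u+\sqrt d)^2e^{-t_u^2/2+\sqrt d\,t_u}m_u\le(t_u+\sqrt d)^2e^{-at_u}\,\Xi_z.$$
Summing first over $u$ and then over $z$ gives at most $CD_2(k)$. This proves Theorem 1. ∎

## Appendix B: Piercing and Coloring Families of Balls

The following facts are standard (see [8], [9]). We include a proof because our families are infinite.

**Lemma 6.** *Let $\mathcal B$ be an indexed family of closed balls of positive radius in $\mathbb R^d$.*

*(a) If every pairwise disjoint subfamily has at most $n$ members, then at most $5^dn$ points suffice to pierce $\mathcal B$.*

*(b) If $\mathcal B$ is countable and no point lies in more than $n$ members, then $\mathcal B$ can be colored with $5^dn$ colors so that members of the same color are disjoint. Here $\mathbb R^d$ is allowed as a ball of infinite radius.*

*Proof:* By volume comparison, $B(x,2r)$ has an $r$-net of at most $5^d$ points. A ball of radius at least $r$ that meets $B(x,r)$ contains a ball of radius $r$ centered in $B(x,2r)$, and hence a net point. So in a finite family, $5^d$ points pierce all members that meet a smallest member.

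For (a), delete these members and repeat. The successive smallest members are disjoint, so there are at most $n$ rounds. For (b), a smallest member meets fewer than $5^dn$ others. Color the rest by induction and give it a free color.

Infinite families follow from the finite intersection property. For (a), use $5^dn$-tuples in the one-point compactification of $\mathbb R^d$, where meeting a given ball is a closed condition. For (b), use the compact product space of colorings. ∎

## Appendix C: Proof of the Upper Bound in Theorem 2

We show that a list can match the whole error distribution of a team, down to probability $e^{-T}$.

**Proposition 1.** *For any rules $g_1,\dots,g_k$ and any $T\ge2$, there is a randomized list $S(Y)$ of size at most $Ck\Phi_d(k,T)$ such that, for every $x$ and every closed ball $B$ of positive radius,*
$$\mathbb P_x[S(Y)\cap B=\emptyset]\le\max\Big\{\prod_{i=1}^k\mathbb P_x[g_i(Y)\notin B],\ e^{-T}\Big\}.$$

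*Proof:* Put $h_i(x,B)=-\ln\mathbb P_x[g_i(Y)\notin B]\in[0,\infty]$ and $h=\sum_ih_i$. We need a miss probability of at most $e^{-\min\{h,T\}}$.

*Balls with $h\ge1$.* For each $H\in\{1,2,4,\dots\}$ with $H\le T$, let $R_H=C_2\sqrt H$, where $C_2\ge1$ and $c_0C_2^2\ge2$. By (5), $\mathbb P[\|N\|\ge R_H]\le e^{-2H}$.

Partition $\mathbb R^d$ into cubes $Q$ of side $R_H$. Let $\mathcal B_{H,Q}$ consist of the balls $B$ for which $h(x,B)\ge H$ for some $x$ with $\operatorname{dist}(x,Q)\le R_H$. We bound the size of its disjoint subfamilies using the measure
$$\mu(dy)=\exp\big(-\tfrac12(\operatorname{dist}(y,Q)-2R_H)_+^2\big)\,dy,\qquad\mu(\mathbb R^d)\le CH^{d/2}.$$

Fix $B\in\mathcal B_{H,Q}$ and a corresponding $x$. Put $s_i=\min\{h_i(x,B),H\}$, so that $\sum_is_i\ge H$. The measure $\mu$ is at least the law of $Y$ under $\mathbb P_x$, and it equals Lebesgue measure on $B(x,\sqrt H)$. Hence, by (6),
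$$\mu(g_i^{-1}(B))\ge\max\big\{1-e^{-s_i},\ V_ds_i^{d/2}-(2\pi)^{d/2}\big\}\ge c\,\omega(s_i),$$
where $\omega(s)=s$ for $s\le1$ and $\omega(s)=s^{d/2}$ for $s\ge1$.

If $d\le2$, then $\omega(s)\ge sH^{d/2-1}$ on $[0,H]$. If $d\ge3$, then $\omega(s)=\max\{s,s^{d/2}\}$, and convexity gives $\sum_i\omega(s_i)\ge\max\{H,k(H/k)^{d/2}\}$. In both cases,
$$\sum_{i=1}^k\mu(g_i^{-1}(B))\ge\frac{cH^{d/2}}{\min\{H,k\}^{\gamma}}.$$
Disjoint balls have disjoint preimages under each $g_i$. Summed over a disjoint subfamily, the left side is therefore at most $CkH^{d/2}$. By Lemma 6(a), $\mathcal B_{H,Q}$ is pierced by a set $S_{H,Q}$ of at most $Ck\min\{H,k\}^\gamma$ points.

For each $H$, include in the list the set $S_{H,Q}$ for the cube $Q$ containing $Y$. By (7), this uses at most $Ck\Phi_d(k,T)$ points.

If $h=h(x,B)\ge1$, let $H$ be the largest power of two not exceeding $\min\{h,T\}$. The list meets $B$ whenever $\|N\|<R_H$. Its miss probability is thus at most $e^{-2H}\le e^{-\min\{h,T\}}$.

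*Balls with $h<1$.* Add the points $g_i(Y+\xi_{i,l})$ for $i\le k$ and $l\le M$, where the $\xi_{i,l}$ are independent $\mathcal N(0,2I)$ vectors. Given $Y$ with $\|Y-x\|\le R_1$, the density of $Y+\xi_{i,l}$ is at least $c$ times that of $\mathcal N(x,I)$.

Since $1-e^{-h_i}\ge h_i/2$, the added points all miss $B$ with conditional probability at most $e^{-cMh/2}$. This is at most $e^{-2h}$ for a suitable $M=M(d)$. The list therefore meets $B$ with probability at least
$$(1-e^{-2})(1-e^{-2h})\ge(1-e^{-2})(1+e^{-1})(1-e^{-h})\ge1-e^{-h}.\qquad∎$$

We now convert this into a distortion bound. Zador's theorem [3, Theorem 6.2] states that if $\mathbb E\|N\|^{p+\epsilon}<\infty$ for some $\epsilon>0$, where $p\ge1$, then $k^{p/d}\inf_{\#\mathcal C\le k}\mathbb E\operatorname{dist}(N,\mathcal C)^p$ has a finite limit. Taking $p=4$ gives a constant $C_3\ge1$ and, for each $k$, a set $\mathcal C$ of at most $k$ points with
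$$\mathbb E\operatorname{dist}(N,\mathcal C)^4\le C_3k^{-4/d}.$$

Given a team, apply Proposition 1 with $T'=2T+\ln(4C_3)$, and append the points $Y-\mathcal C$. The resulting list $S$ has size at most $Ck\Phi_d(k,T)$. By the proposition and Markov's inequality, for every $x$ and $t>0$,
$$\mathbb P_x[\operatorname{dist}(x,S)^2>t]\le\mathbb P_x\Big[\min_i\|x-g_i(Y_i)\|^2>t\Big]+\min\{e^{-T'},C_3k^{-4/d}t^{-2}\}.$$
The last term integrates over $t>0$ to $2\sqrt{C_3}\,k^{-2/d}e^{-T'/2}=k^{-2/d}e^{-T}$. Average over the prior, remove the randomization by Remark 1, and take the infimum over teams. ∎

## Appendix D: Proof of Theorem 3

Let $S(y)=\{g_1(y),\dots,g_k(y)\}$ be the given list, and put
$$p(x,r)=\mathbb P_x[S(Y)\cap B(x,r)=\emptyset].$$
We first build a team that misses $B(x,r)$ with probability at most $p(x,r)$, for all $x$ and all $0<r\le\sqrt d$. One further agent then handles larger errors.

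### 1) Counting the balls that the list hits reliably

Fix an integer $j_0=j_0(d)$ with $2^{j_0-1}\ge\sqrt d$ and $(2\pi)^{d/2}\exp(-4^{j_0}/2)\le1/2$. For $u\in\mathbb Z^d$ and $j\ge j_0$, define
$$\mathcal B_{u,j}=\big\{B(x,r):\ x\in U_u,\ 0<r\le\sqrt d,\ p(x,r)\le\exp(-4^j)\big\}.$$
These families decrease with $j$. Let $n_{u,j}$ be the supremum of the sizes of the pairwise disjoint subfamilies of $\mathcal B_{u,j}$.

Given $y\in\mathbb R^d$, let $j(u)$ be the least $j\ge j_0$ with $\|y-u\|\le2^{j-1}$. We claim that
$$\sum_un_{u,j(u)}\le Ck.\tag{18}$$

Let $W$ be the unit cube centered at $y$. If $B(x,r)\in\mathcal B_{u,j(u)}$, then $W\subset B(x,2^{j(u)})$. By (6), $S(y')$ meets $B(x,r)$ for a set of $y'\in W$ of measure at least $1/2$.

For finitely many $u$, choose a finite disjoint subfamily of $\mathcal B_{u,j(u)}$. Its members lie in $B(u,2\sqrt d)$, so any point belongs to at most $C$ of all the chosen balls. Each $S(y')$ therefore meets at most $Ck$ of them. Integrating over $y'\in W$ proves (18). Taking $y=u$ shows that every $n_{u,j}$ is finite.

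### 2) Nested piercing sets

For each integer $t\ge0$, take the least $j\ge j_0$ with $n_{u,j}\le2^t$. By Lemma 6(a), choose a set $P_{u,t}$ of at most $5^d2^t$ points that pierces $\mathcal B_{u,j}$. If there is no such $j$, let $P_{u,t}=\emptyset$. Define
$$F_{u,j}=\bigcup_{t\ge0:\ 2^t<2n_{u,j}}P_{u,t}.$$
These sets decrease with $j$, and $\#F_{u,j}\le4\cdot5^dn_{u,j}$. If $n_{u,j}\ge1$, the term $t=\lceil\log_2n_{u,j}\rceil$ occurs in the union, so $F_{u,j}$ pierces $\mathcal B_{u,j}$.

### 3) The team

To each pair $(u,s)$ with $s\in F_{u,j_0}$, assign the decision region
$$R(u,s)=\bigcup_{j\ge j_0:\ s\in F_{u,j}}B(u,2^{j-1}).$$
This is a closed ball or all of $\mathbb R^d$. By nesting, $y\in R(u,s)$ exactly when $s\in F_{u,j(u)}$. Hence (18) shows that no point lies in more than $Ck$ regions.

Color the regions with $Ck$ colors using Lemma 6(b). Each color defines a measurable rule, which outputs $s$ on each region $R(u,s)$ of that color and $0$ elsewhere.

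Fix an integer $M\ge\max\{64/c_0,\ 2\cdot4^{j_0}\}$. Assign $M$ agents to each color rule and $M$ agents to each original rule $g_i$. This uses at most $Ck$ agents. Let $x\in U_u$, $0<r\le\sqrt d$, and $h=-\ln p(x,r)$.

Suppose that $h<4^{j_0}$. The union bound and concavity give
$$\sum_i\mathbb P_x[g_i(Y)\in B(x,r)]\ge1-e^{-h}\ge\frac{h}{2\cdot4^{j_0}}.$$
The agents using the original rules therefore all miss $B(x,r)$ with probability at most $e^{-h}$.

Suppose instead that $h\ge4^j$ for some $j\ge j_0$. Some $s\in F_{u,j}$ lies in $B(x,r)$, and $R(u,s)\supset B(x,2^{j-2})$. By (5), the $M$ agents of that region's color all miss with probability at most
$$\exp(-c_0M4^{j-2})\le\exp(-4^{j+1}).$$
Take the largest such $j$, or let $j\to\infty$ if $h=\infty$. The miss probability is again at most $e^{-h}=p(x,r)$.

### 4) Large errors

Add one agent that outputs its own observation. Let $G(t)=\mathbb P[\|N\|^2>t]$. Since $\int_0^\infty G=d$, we have $\int_d^\infty G=\int_0^d(1-G)$. By independence and the monotonicity of $p(x,\cdot)$, the risk of the full team at $x$ is at most
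$$\int_0^dp(x,\sqrt t)\,G(t)\,dt+p(x,\sqrt d)\int_0^d(1-G(t))\,dt\le\int_0^dp(x,\sqrt t)\,dt\le\mathbb E_x\operatorname{dist}(x,S(Y))^2 .$$
Averaging over the prior and taking the infimum over lists completes the proof. ∎
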